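\documentclass{amsart}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\Var}{\operatorname{\mathsf{Var}}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\vp}{\varepsilon}
\newcommand{\vpi}{\varphi}

\numberwithin{equation}{section}

\begin{document}

\title{Determining a distribution by moments of a norm on $\R^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By a theorem of Plotkin and Rudin, the function $a\mapsto\E|X-a|^p$, when finite, determines the distribution of a real random variable $X$, provided that $p>0$ is not an even integer. We ask which sets of positive exponents have the corresponding property for every norm on $\R^n$. For $n\ge3$ we show that no finite set does: for each finite set, the $C^\infty$ norms for which it fails are dense among all norms. As a result, a bounded set of exponents has the property if and only if it is infinite. For $n=2$, any two distinct exponents suffice unless they are integers of the same parity, and in that case we find all the exceptional norms. Applications concern (i) the mean, the variance and the higher integer moments of $\|X-a\|$; (ii) the equimeasurability theorem for vector-valued functions; (iii) subspaces of $L_1$.
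\end{abstract}

\maketitle

\section{Main results and discussion}

Let $V$ be the space $\R^n$ with a norm $\|\cdot\|$, and let $P$ be a nonempty set of positive real numbers. Call $P$ \emph{determining} for $V$ if two random vectors $X$ and $Y$ in $V$ must have the same distribution whenever
\begin{equation}\label{eq:def}
\E\|X-a\|^p=\E\|Y-a\|^p<\infty\quad\text{for all $a\in V$ and $p\in P$.}
\end{equation}
For $n=1$, the set $\{p\}$ is determining exactly when $p$ is not an even integer \cite{plotkin,rudin}. For $n=2$, Pinelis \cite{pinelis} gave the explicit additive decomposition
\begin{equation}\label{eq:pin}
\|(u,v)\|=\frac{c|v|}2+\frac12\int_\R|u-tv|\,\dd g'(t),\qquad g(t):=\|(t,1)\|,
\end{equation}
with a constant $c\ge0$, and used it to express the moments of the norm through the characteristic function. We are concerned with the passage in the opposite direction. Formula \eqref{eq:pin} shows that the first moments $\E\|X-a\|$ involve only some of the projections of $X$ when the norm is not strictly convex. So one would like to know which moments are enough whatever the norm is. The answer changes completely between dimensions $2$ and $3$.

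\begin{theorem}\label{th:n}
Let $n\ge3$.
\begin{enumerate}
\item[(i)] Suppose that $P$ is finite. For any norm $\|\cdot\|_\circ$ on $\R^n$ and any $\delta>0$, there is a norm $\|\cdot\|$ with
$(1-\delta)\|\cdot\|_\circ\le\|\cdot\|\le(1+\delta)\|\cdot\|_\circ$
for which $P$ is not determining. This norm can be taken to be $C^\infty$ off the origin, with a unit sphere of positive Gauss curvature. The laws of $X$ and $Y$ in \eqref{eq:def} can be taken mutually singular, with bounded densities and finite moments of all orders.
\item[(ii)] A bounded set $P$ is determining for every norm on $\R^n$ if and only if it is infinite.
\end{enumerate}
\end{theorem}

Below, an exponent is called even or odd if it is an even or odd integer.

\begin{theorem}\label{th:2}
Let $\|\cdot\|$ be any norm on $\R^2$, and let $P$ have at least two elements. Then $P$ fails to be determining if and only if one of the following holds:
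\begin{enumerate}
\item[(a)] all $p\in P$ are even, and all the functions $\|\cdot\|^p$, $p\in P$, are polynomials;
\item[(b)] all $p\in P$ are odd, and there is a nonempty open cone on which each of the functions $\|\cdot\|^p$, $p\in P$, coincides with a polynomial.
\end{enumerate}
\end{theorem}

For instance, (a) holds for the Euclidean norm and $P=\{2,4,\dots\}$, and (b) holds for every polygonal norm and $P=\{1,3,\dots\}$. The set $\{1,2\}$ is determining for every norm on $\R^2$, but not for every norm on $\R^3$.

\begin{corollary}\label{cor:2}
A set $P$ is determining for every norm on $\R^2$ except in exactly the following cases: $P=\{p\}$ with $p\ge1$; all $p\in P$ are even; all $p\in P$ are odd.
\end{corollary}

Write $N(x):=\|x\|$. Let $|x|$ be the Euclidean norm, $\Sp$ the Euclidean unit sphere, $|h|_m$ the norm of $h$ in $C^m(\Sp)$, and $H^s$ the $L_2$-Sobolev spaces. The Fourier transform $\widehat f(\xi)=\int f(x)e^{-ix\cdot\xi}\,\dd x$ is extended to tempered distributions. The open symmetric cone
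\[
G_p:=(\R^n\setminus\{0\})\setminus\supp\widehat{N^p}
\]
will be called the \emph{gap} of $N^p$. All the proofs start from the following criterion, which is standard for a single exponent; cf.\ \cite{gorin-kold}.

\begin{lemma}\label{lem:gap}
The set $P$ fails to be determining if and only if $\bigcap_{p\in P}G_p$ has nonempty interior. In that case there is a real Schwartz function $\vpi\ne0$ with $\int\vpi=0$ and $\vpi*N^p=0$ for all $p\in P$, and \eqref{eq:def} holds for $X$ and $Y$ with densities proportional to the positive and negative parts of $\vpi$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
If the interior is nonempty, take for $\widehat\vpi$ a nonzero real even test function supported in it. Then $\vpi$ has the stated properties.

Conversely, let $\nu\ne0$ be the difference of the laws of $X$ and $Y$ in \eqref{eq:def}, and let $\check\nu$ be its reflection. The set $O:=\{\widehat\nu\ne0\}$ is open and nonempty, and $0\notin O$. Fix $p\in P$, so that $\nu*N^p=0$, and take any $\vpi$ with $\widehat\vpi\in C_c^\infty(O)$. Choose $\kappa$ with $\widehat\kappa\in C_c^\infty(O)$, $0\le\widehat\kappa\le1$, and $\widehat\kappa=1$ on $\supp\widehat\vpi$.

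Consider the Beurling algebra $L_1\big((1+|x|)^p\dd x\big)$ with the unit $\delta_0$ adjoined. Its characters are the evaluations of the Fourier transform at the points of $\R^n\cup\{\infty\}$; see \cite{reiter}. The element $\sigma:=\delta_0-\kappa+\kappa*\nu*\check\nu$ has a positive transform at all these points, and so it is invertible. Comparing transforms gives $\vpi=\sigma^{-1}*\vpi*\check\nu*\nu$. By Fubini's theorem, $\vpi*N^p=0$. Thus $O\subseteq G_p$.
\end{proof}

So the question is whether several powers of one function can have a common gap. To study it, for $h\in C^\infty(\Sp)$ let $T_ph$ be the Fourier transform of $|x|^ph(x/|x|)$, considered off the origin. Fix $\gamma\in C_c^\infty(0,\infty)$ with $\int\gamma(r)\,\dd r/r=1$ and put $F(x):=\gamma(|x|)|x|^ph(x/|x|)$. Then $|x|^ph(x/|x|)=\int_0^\infty\tau^{p-1}F(x/\tau)\,\dd\tau$, whence
\begin{equation}\label{eq:T}
T_ph(\xi)=\int_0^\infty\tau^{n+p-1}\widehat F(\tau\xi)\,\dd\tau\qquad(\xi\ne0).
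\end{equation}
This function is smooth and homogeneous of degree $-n-p$, and we identify it with its restriction to $\Sp$. By \eqref{eq:T}, for any integer $d>n+p$,
\begin{equation}\label{eq:loss}
|T_ph|_m\le C_m|h|_{m+d}\qquad(m=0,1,\dots).
\end{equation}
By the Bochner--Hecke formula \cite[Chapter~IV]{stein-weiss}, continued analytically in $p$, the operator $T_p$ multiplies the spherical harmonics of even degree $j$ by
\begin{equation}\label{eq:mult}
(-1)^{j/2}\,2^{n+p}\pi^{n/2}\,\frac{\Gamma\big((j+n+p)/2\big)}{\Gamma\big((j-p)/2\big)}.
\end{equation}
These numbers grow in modulus like $j^{p+n/2}$, and they vanish only if $p$ is even and $j\le p$.

\begin{center}
***
\end{center}

Consider first the plane. Let $K_p(t):=|t|^p$ if $p$ is not even, and $K_p(t):=t^p\log|t|$ if $p$ is even. We need a counterpart of \eqref{eq:pin} for all powers of the norm, with control of the regularity.

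\begin{lemma}\label{lem:dec}
Let $n=2$ and $p>0$. There exist a real even distribution $\mu_p\in H^{-p}(\Sp)$ with support $\Sp\setminus G_p$ and a real polynomial $Q_p$, which is zero unless $p$ is even, such that
\begin{equation}\label{eq:dec}
\|x\|^p=Q_p(x)+\big\langle\mu_p(\theta),K_p(x\cdot\theta)\big\rangle\quad\text{for all }x\in\R^2.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
The restriction of $N^p$ to $\Sp$ is Lipschitz and so is in $H^1$. By \eqref{eq:mult} and approximation, $\widehat{N^p}$ is, off the origin, the homogeneous extension of a real even element of $H^{-p}(\Sp)$.

Off the origin, $\widehat{K_p}(r)=c|r|^{-p-1}$ with a real $c\ne0$. In particular $K_p\in H^p_{\rm loc}(\R)$, and $x\mapsto K_p(x\cdot\theta)$ is a continuous map of polynomial growth from $\R^2$ to $H^p(\Sp)$. For $\vpi\in C_c^\infty(\R^2\setminus\{0\})$ and $\theta\in\Sp$,
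\[
\int K_p(x\cdot\theta)\widehat\vpi(x)\,\dd x=2\pi c\int_\R|r|^{-p-1}\vpi(r\theta)\,\dd r.
\]
So, for smooth even $\mu$, the transform of $\langle\mu,K_p(x\cdot\theta)\rangle$ off the origin is $4\pi c|\xi|^{-p-2}\mu(\xi/|\xi|)$. By continuity this extends to even $\mu\in H^{-p}(\Sp)$. Choose $\mu=\mu_p$ so that this transform agrees with $\widehat{N^p}$ off the origin. Then \eqref{eq:dec} holds with a polynomial $Q_p$. If $p$ is not even, then $Q_p$ is an even function homogeneous of degree $p$, and hence $Q_p=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
Fix any orthonormal coordinates and let $\theta(s):=(1,-s)/\sqrt{1+s^2}$, so that $(t,1)\cdot\theta(s)=(t-s)/\sqrt{1+s^2}$. Split $\mu_p$ by an even smooth cutoff that equals $1$ near $\pm\theta(0)$. Then \eqref{eq:dec} gives
\begin{equation}\label{eq:loc}
N(t,1)^p=A_p(t)+(K_p*m_p)(t)\quad\text{for $t$ near $0$.}
\end{equation}
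Here $A_p$ is real-analytic, and $m_p\in H^{-p}(\R)$ is $\mu_p(\theta(s))$ times a real smooth function that is positive near $0$ and is supported in as small a neighborhood of $0$ as we like.

If $p$ is odd, then $A_p$ is a polynomial of degree at most $p$, and the derivative of order $p+1$ of \eqref{eq:loc} is $2\,p!\,m_p$. Thus, for odd $p$, the gap $G_p$ is obtained by rotating through a right angle the set of points near which $N^p$ is a polynomial. By Lemma~\ref{lem:gap}, this proves the theorem when all $p\in P$ are odd. It is also clear that $P$ is not determining in case (a). The rest of the theorem follows from this claim:
\begin{equation}\label{eq:claim}
\text{if $p\ne q$ are not both odd, then $G_p\cap G_q$ is either empty or $\R^2\setminus\{0\}$.}
\end{equation}
Indeed, suppose that $P$ is not determining and some $p\in P$ is not odd. Apply \eqref{eq:claim} to $p$ and each other element of $P$. It shows that $N^q$ is a polynomial for every $q\in P$, and then every $q\in P$ is even.

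Suppose that \eqref{eq:claim} fails, and take an endpoint of a component of $G_p\cap G_q\cap\Sp$. The coordinates can be chosen so that $\theta(0)\notin G_p\cap G_q$, whereas $\theta(s)\in G_p\cap G_q$ for all small $s<0$. Then we may assume that $m_p$ and $m_q$ are supported in $[0,\infty)$.

For $\Im w\le0$ let $k_p(w):=w^p$ if $p$ is not even and $k_p(w):=w^p\log w$ if $p$ is even, with $\arg w\in[-\pi,0]$. Up to an entire function, $k_p(w)$ is a constant multiple of $\int_1^\infty r^{-p-1}e^{-irw}\,\dd r$, the constant being $0$ for odd $p$. By dominated convergence, $z\mapsto k_p(\cdot-z)$ is therefore continuous from $\{\Im z\ge0\}$ to $H^p_{\rm loc}(\R)$. Hence
\[
F_p(z):=A_p(z)+\big\langle m_p(s),k_p(s-z)\big\rangle
\]
is continuous on a small closed upper half-disc centered at $0$ and holomorphic inside it. On the diameter,
\begin{equation}\label{eq:bv}
F_p(t)=N(t,1)^p+c_pB_p(t),\qquad B_p:=m_p*t_+^p,
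\end{equation}
where $c_p=e^{-i\pi p}-1$ if $p$ is not even and $c_p=-i\pi$ if $p$ is even. The function $B_p$ is real and continuous, and it vanishes for $t\le0$. In both cases $c_p$ is a nonzero real multiple of
\[
\omega_p:=ie^{-i\pi p/2},
\]
and $\omega_p$ is real only if $p$ is odd. The same applies to $q$.

Since $F_p(0)$ and $F_q(0)$ are positive, the principal logarithms of $F_p$ and $F_q$ are defined on a smaller half-disc. The function $\frac1p\log F_p-\frac1q\log F_q$ vanishes on the left half of the diameter, and so it vanishes identically. Thus, for small $t>0$ we can put
\[
z=z(t):=\frac1p\log\frac{F_p(t)}{N(t,1)^p}=\frac1q\log\frac{F_q(t)}{N(t,1)^q}.
\]
Then $z\to0$ as $t\downarrow0$, and \eqref{eq:bv} gives $e^{pz}-1\in\omega_p\R$ and $e^{qz}-1\in\omega_q\R$.

Assume that $z\ne0$ along a sequence $t\downarrow0$. Along this sequence,
\[
\frac{e^{qz}-1}{e^{pz}-1}=\frac qp\Big(1+\frac{q-p}2\,z+O(|z|^2)\Big)
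\]
is a real multiple of $\omega_q/\omega_p$. Passing to the limit shows that $\omega_q/\omega_p$ is real. So the displayed ratio is real, and $\Im z=O(|z|^2)$ because $q\ne p$. Together with $e^{pz}-1\in\omega_p\R$, this forces $\omega_p$ to be real. Then $\omega_q$ is real too, so that $p$ and $q$ are both odd, which was excluded.

Therefore $B_p$ and $B_q$ vanish on $(-\infty,\delta)$ for some $\delta>0$. The function $t_+^p$ has a convolution inverse among the distributions supported in $[0,\infty)$. So $m_p$ and $m_q$ vanish on $(-\infty,\delta)$ as well. This means that $\theta(0)\in G_p\cap G_q$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:2}]
In view of Theorem~\ref{th:2} and the examples after it, only the case $P=\{p\}$ remains. If $p\ge1$, the $\ell_p$ norm has a nonempty gap $G_p$, since the transform of $|u|^p+|v|^p$ is supported on the axes.

Let $p<1$. By \eqref{eq:pin}, $e^{-N}$ is the characteristic function of a symmetric $1$-stable random vector $Z$. Convex combinations of independent copies of $Z$ have the law of $Z$, so the support of $Z$ is convex. It lies in no half-plane, because all the projections of $Z$ are nondegenerate Cauchy variables. Hence the support is $\R^2$. We have $N^p=c\int_0^\infty(1-e^{-sN})s^{-p-1}\,\dd s$ with $c>0$. So, for any nonzero nonnegative $\vpi\in C_c^\infty(\R^2\setminus\{0\})$,
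\[
\int N^p\,\widehat\vpi=-(2\pi)^2c\int_0^\infty\E\vpi(sZ)\,s^{-p-1}\,\dd s<0.
\]
Thus $G_p=\emptyset$.
\end{proof}

\begin{center}
***
\end{center}

Now let $n\ge3$, and let $P$ consist of $k<\infty$ numbers, the least of which is $p_0$. Fix an integer $d>n+\max P$, and let $e_n:=(0,\dots,0,1)$. We look for a norm of the form $|x|e^{v(x/|x|)}$, and so we have to solve the $k$ equations $T_pe^{pv}=0$ near $e_n$ for one unknown function $v$. The first of the next two lemmas solves them to a high order at $e_n$. The second one turns such an approximate solution into an exact one.

\begin{lemma}\label{lem:flat}
Let $N_1$ be a norm that is real-analytic off the origin, let $B$ be a natural number, and let $\delta>0$. There is an even $v_0\in C^\infty(\Sp)$ with $|v_0-\log N_1|_2<\delta$ such that
\begin{equation}\label{eq:flat}
\text{all derivatives of $T_pe^{pv_0}$ of orders $0,\dots,B$ vanish at $e_n$, for all $p\in P$.}
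\end{equation}
\end{lemma}

\begin{lemma}\label{lem:iter}
Suppose that an even $v_0\in C^\infty(\Sp)$ satisfies \eqref{eq:flat} with $B=16kd$, and let $\delta>0$. Then there is an even $v\in C^\infty(\Sp)$ with $|v-v_0|_d<\delta$ such that $T_pe^{pv}=0$ in a neighborhood of $e_n$ for all $p\in P$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Write $x=(y,z)\in\R^{n-1}\times\R$. Choose an even smooth function $f$ on $\R^n\setminus\{0\}$, homogeneous of degree $0$, that for each $j=1,\dots,k$ equals $j$ on a nonempty relatively open subset of the hyperplane $\{z=0\}$. Let $N_*:=N_1e^{\kappa f}$, with $\kappa>0$ so small that $|\kappa f|_2<\delta/2$. The functions
\begin{equation}\label{eq:indep}
y^\al N_*(y,0)^p\qquad(p\in P,\ \al\text{ a multi-index})
\end{equation}
are linearly independent over $\mathbb C$. Indeed, suppose that $\sum_p\pi_p(y)N_*(y,0)^p=0$ with polynomials $\pi_p$. For each $j=1,\dots,k$, the function $\sum_pe^{\kappa pj}\pi_p(y)N_1(y,0)^p$ then vanishes on an open set. By analyticity it vanishes on the connected set $\R^{n-1}\setminus\{0\}$. The Vandermonde matrix $(e^{\kappa pj})$ is invertible, so all $\pi_p$ are $0$.

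Let $\mathcal U$ be the space of real even smooth functions on $\R^n\setminus\{0\}$ that are homogeneous of degree $0$ and vanish for $|z|\ge|y|$. For $u\in\mathcal U$ and $\tau\in[0,1]$ put
\[
\Phi_p(y,z):=N_*(y,\tau z)^p\big(e^{pu(y,z)}-1\big),\qquad
J(\tau,u):=\big(\partial^\al\widehat{\Phi_p}(e_n)\big)_{p\in P,\,|\al|\le B},
\]
where $\partial^\al$ acts on the first $n-1$ variables. The vector $J(\tau,u)$ is real, and $J(\tau,0)=0$. By \eqref{eq:loss}, $J$ is smooth, up to $\tau=0$, when $u$ is restricted to a finite-dimensional subspace.

We claim that the derivative $L$ of $J(0,\cdot)$ at $u=0$ is onto. The components of $Lu$ are the values at $e_n$ of the transforms of $p(-iy)^\al N_*(y,0)^pu$. So, if the claim fails, there is a nontrivial linear combination $Q$ of the functions \eqref{eq:indep} with $\widehat{Qu}(e_n)=0$ for all $u\in\mathcal U$. Write $Q=\sum_mQ^{(m)}$, where $Q^{(m)}$ is positively homogeneous of degree $m>0$. Take
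\[
u=a(y/|y|)\,h\big(z/(s|y|)\big),\qquad 0<s\le1,
\]
where $a$ and $h$ are smooth and of the same parity, and $\supp h\subset(-1,1)$. Taking the transform first in $z$ and then in $y$, we get
\[
0=\widehat{Qu}(e_n)=\sum_ms^{1-n-m}\int_{|y|=1}Q^{(m)}a\;\int_0^\infty r^{n+m-1}\widehat h(r)\,\dd r.
\]
Since $s$ is arbitrary, each summand is $0$. The last integral is nonzero if $h\ne0$ is even and $\widehat h\ge0$, and also if $h$ is the derivative of such a function. Hence $Q^{(m)}$ is orthogonal to all even and all odd $a$. Thus $Q=0$, contrary to the independence of the functions \eqref{eq:indep}.

Restrict $u$ to a finite-dimensional subspace on which $L$ is bijective. By the inverse function theorem with a parameter, for all small $\tau>0$ this subspace contains an element $u=O(\tau^{n-1+p_0})$ such that
\[
\partial^\al\widehat{\Phi_p}(e_n)=-\tau^{n-1+p+|\al|}\,\partial^\al\widehat{N_*^p}(e_n)\qquad(p\in P,\ |\al|\le B).
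\]
Let $N_0(y,z):=N_*(y,z)e^{u(y,z/\tau)}$. Then
\begin{equation}\label{eq:N0}
N_0(y,z)^p-N_*(y,z)^p=\Phi_p(y,z/\tau),
\end{equation}
and the transform of this function at $(\eta,1)$ is $\tau\widehat{\Phi_p}(\eta,\tau)=\tau^{1-n-p}\widehat{\Phi_p}(\eta/\tau,1)$. So $v_0:=\log N_0|_{\Sp}$ satisfies \eqref{eq:flat}. Finally, $|v_0-\log N_*|_2=O(\tau^{n-3+p_0})$, which tends to $0$ with $\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:iter}]
We add to $v_0$ a series of rapid oscillations whose frequencies point away from $\pm e_n$. Near $e_n$, the operator $T_p$ essentially sees only the local average of $e^{pv}$, and these averages can be adjusted separately for the different $p\in P$.

\smallskip\noindent\emph{Step 1: three tools.}
Let $D(\rho)$ be the set of points of $\Sp$ at distance less than $\rho$ from $\{e_n,-e_n\}$.

First, for each $p\in P$ there is a linear operator $R_p$ on the real even smooth functions, bounded in every $H^m$ with $m\ge0$, such that
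\begin{equation}\label{eq:R}
T_pR_pg=g\quad\text{on }D(1/2).
\end{equation}
If $p$ is not even, take $R_p=T_p^{-1}$; see \eqref{eq:mult}. If $p$ is even, first remove the harmonics of degree at most $p$ from $g$ by subtracting a linear combination of fixed even smooth functions that vanish on $D(1/2)$, and then invert $T_p$. Such functions exist because spherical harmonics remain linearly independent on any nonempty open set.

Second, fix even smooth functions $\chi_l\ge0$ on $\Sp$, $l=1,\dots,n$, with $\sum\chi_l^2=1$ and $\supp\chi_l\subset\{x_l\ne0\}$. Since $n\ge3$, for each $l$ there is an index $l'\notin\{l,n\}$. Let $\phi_l(x):=x_{l'}/x_l$. This function is even and homogeneous of degree $0$, and $\nabla\phi_l$ and $e_n$ are linearly independent at every point. By compactness, there are $\rho_*\in(0,1/2)$ and $c>0$ such that
\[
|\la\nabla\phi_l(x)-\tau\xi|\ge c(|\la|+\tau)
\]
for all $\la\in\R$, $\tau>0$, $\xi\in D(\rho_*)$, and $x$ with $|x|\in\supp\gamma$ and $x/|x|\in\supp\chi_l$. Let $h=ae^{i\la\phi_l}$, where $a$ is smooth and $\supp a\subseteq\supp\chi_l$. Integrating by parts $M$ times, we see that $|\widehat F(\tau\xi)|\le C_M|a|_M(|\la|+\tau)^{-M}$ in \eqref{eq:T}. Hence
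\begin{equation}\label{eq:osc}
\big|T_p(ae^{i\la\phi_l})\big|\le C_M|a|_M\,|\la|^{d-M}\quad\text{on }D(\rho_*)\qquad(|\la|\ge1,\ M\ge d).
\end{equation}

Third, let $\langle\cdot\rangle$ denote the mean of a $2\pi$-periodic function. There is a real smooth $2\pi$-periodic $w$ whose moments $\langle w^r\rangle$, $r\le16k$, are those of a standard normal variable $Z$. To see this, take the Gauss quadrature with $16k+1$ nodes, whose weights are positive. For nearby weights with sum $1$, consider the step function that takes the nodes as its values on consecutive arcs of the corresponding relative lengths. Its moments of orders $1,\dots,16k$ form an invertible affine function of the weights. After mollification, they form a continuous function of the weights that is uniformly close to this affine one. By Brouwer's theorem, the normal moments are still attained.

The Hermite polynomials satisfy $\E e^{sZ}\He_r(Z)=s^re^{s^2/2}$. Comparing Taylor coefficients, we get entire functions $g_r$ such that
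\begin{equation}\label{eq:herm}
\big\langle e^{sw}\He_r(w)\big\rangle=s^re^{s^2/2}+s^{15k}g_r(s)\qquad(0\le r<k).
\end{equation}

\smallskip\noindent\emph{Step 2: the scheme.}
Let $\La_0$ be large, and put
\[
\La_{j+1}:=\La_j^{5/4},\qquad\rho_j:=\La_0^{-1}+\sum_{r\ge j}\La_r^{-1}\le3/\La_0<\rho_*.
\]
We shall construct numbers $\vp_j\in(0,\La_j^{-2d}]$ and even smooth functions $v_{j+1}=v_j+u_j$ such that
\begin{gather}
|T_pe^{pv_j}|\le\vp_j^{8k}\quad\text{on }D(\rho_j)\qquad(p\in P),\label{eq:H1}\\
|u_j|_m\le C_m\vp_j\La_{j+1}^m\qquad(m=0,1,\dots).\label{eq:H2}
\end{gather}
From here on, constants may depend on $n$, $P$ and $v_0$, but not on $j$ or $\La_0$. By \eqref{eq:flat}, condition \eqref{eq:H1} holds for $j=0$ with $\vp_0:=\La_0^{-2d}$ if $\La_0$ is large.

Estimate \eqref{eq:H2} will be derived from \eqref{eq:H1} and the bound $|v_j-v_0|_0\le1$ alone, so that its constants are fixed in advance. Since $\vp_j\La_{j+1}^d\le\La_j^{-1}$, summing \eqref{eq:H2} over the preceding steps gives, for large $\La_0$,
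\begin{equation}\label{eq:v}
|v_j-v_0|_d\le C/\La_0\le\min(1,\delta/2),\qquad|v_j|_m\le C_m\La_j^m\quad(m=0,1,\dots).
\end{equation}

\smallskip\noindent\emph{Step 3: the correction.}
Suppose that $v_j$ and $\vp_j$ have been constructed, and write $v$, $\vp$, $\La$ for $v_j$, $\vp_j$, $\La_j$. Let
\[
\sigma:=\frac1{4n+4},\qquad\la_l:=\La^{1+(l+1)\sigma}\quad(l=0,\dots,n).
\]
Then $\la_n=\La_{j+1}$ and $\la_0^n\le\la_0^d\le1/\vp$. For a function of $x\in\Sp$, and possibly of a periodic variable $t$, the symbol $\mathcal O(a)$ will mean that its derivatives of any orders $m$ in $x$ and $m'$ in $t$ are bounded by $C_{m,m'}\,a\la_0^m$.

Take an even cutoff $\zeta$ supported in $D(\rho_j)$, with $0\le\zeta\le1$, $\zeta=1$ on $D(\rho_{j+1})$, and $|\zeta|_m\le C_m\La^m$. Let $\tilde b_p:=-e^{-pv}R_p(\zeta\,T_pe^{pv})$. By \eqref{eq:R},
\begin{equation}\label{eq:target}
T_p\big(e^{pv}(1+\tilde b_p)\big)=0\quad\text{on }D(\rho_{j+1}).
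\end{equation}
By \eqref{eq:H1}, the $L_2$ norm of $\tilde b_p$ is at most $C\vp^{8k}$. Let $b_p$ be the orthogonal projection of $\tilde b_p$ onto the harmonics of degree at most $\la_0$. The Sobolev inequality gives $|b_p|_m\le C_m\la_0^{m+n}\vp^{8k}$, so that $b_p=\mathcal O(\vp^{8k-1})$. Define functions $\beta_0,\dots,\beta_{k-1}$, also $\mathcal O(\vp^{8k-1})$, by the Vandermonde system
\begin{equation}\label{eq:vdm}
\sum_{r=0}^{k-1}p^{r+1}\beta_r=b_p\qquad(p\in P).
\end{equation}

Let $\psi_l:=\chi_l^k/(\chi_1^k+\dots+\chi_n^k)$. Then $\sum\psi_l=1$, and for $r<k$ the function $\psi_l\chi_l^{-r}$ is smooth and vanishes off $\supp\chi_l$. Put
\begin{align*}
W_l(x,t)&:=\psi_l(x)\sum_{r=0}^{k-1}\beta_r(x)\big(\vp\chi_l(x)\big)^{-r}\He_r\big(w(t)\big),\\
U_l(x,t)&:=\vp\chi_l(x)w(t)+W_l(x,t),\\
u_j(x)&:=\sum_{l=1}^nU_l\big(x,\la_l\phi_l(x)\big).
\end{align*}
The $l$th summand is understood to be $0$ off $\supp\chi_l$. We have $W_l=\mathcal O(\vp^{7k})$ and $U_l=\mathcal O(\vp)$. So $u_j$ is even and smooth and satisfies \eqref{eq:H2}. No derivatives of $v$ were used in this estimate.

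\smallskip\noindent\emph{Step 4: the new error.}
Fix $p\in P$, and call a quantity negligible if it is at most $C_M\La^{-M}$ for every $M$. By \eqref{eq:v}, \eqref{eq:loss} and the Leibniz rule, the $H^m$ norm of $\tilde b_p$ is at most $C_m\La^{m+d}$. Hence
\[
|b_p-\tilde b_p|_d\le C_m\la_0^{d+n-m}\La^{m+d}\qquad(m\ge d+n),
\]
so that $|b_p-\tilde b_p|_d$ is negligible.

Let $M_l(x):=\langle e^{pU_l(x,\cdot)}\rangle$. We have $e^{pU_l}=e^{p\vp\chi_lw}(1+pW_l)+\mathcal O(\vp^{14k})$. So \eqref{eq:herm} with $s=p\vp\chi_l$ and \eqref{eq:vdm} yield
\[
M_l=e^{p^2\vp^2\chi_l^2/2}(1+\psi_lb_p)+\mathcal O(\vp^{14k}).
\]
Since $\sum\chi_l^2=\sum\psi_l=1$ and $b_p^2=\mathcal O(\vp^{14k})$, it follows that
\[
M_1\cdots M_n=e^{p^2\vp^2/2}(1+b_p)+\mathcal O(\vp^{14k}).
\]
The factor $e^{p^2\vp^2/2}$ does not depend on $x$; this is the purpose of the normal moments of $w$. By \eqref{eq:target} and \eqref{eq:loss},
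\begin{equation}\label{eq:mean}
\big|T_p(e^{pv}M_1\cdots M_n)\big|\le C\vp^{14k-1}+\text{negligible}\quad\text{on }D(\rho_{j+1}).
\end{equation}

Next, $e^{pv_{j+1}}-e^{pv}M_1\cdots M_n$ is the sum over $l=1,\dots,n$ of the functions
\[
e^{pv}\prod_{r<l}e^{pU_r(x,\la_r\phi_r)}\cdot\big(e^{pU_l(x,\la_l\phi_l)}-M_l\big)\cdot\prod_{r>l}M_r.
\]
Expand $e^{pU_l(x,t)}-M_l(x)$ in a Fourier series in $t$. The $l$th function then becomes a series $\sum_{s\in\mathbb Z\setminus\{0\}}a_se^{is\la_l\phi_l}$, convergent in $C^\infty$, with $\supp a_s\subseteq\supp\chi_l$ and $|a_s|_M\le C_M\la_{l-1}^M$. By \eqref{eq:osc}, for $M\ge d+2$ its image under $T_p$ is bounded on $D(\rho_*)$ by
\[
C_M\la_{l-1}^M\la_l^{d-M}\le C_M\La^{5d/4-\sigma M},
\]
and so is negligible. Combining this with \eqref{eq:mean}, for large $\La_0$ we get
\[
|T_pe^{pv_{j+1}}|\le\tfrac12\vp_j^{12k}+\Delta(\La_j)\quad\text{on }D(\rho_{j+1})\qquad(p\in P).
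\]
Here the function $\Delta(\La):=\inf_MC_M\La^{-M}$ does not depend on $j$ or $\La_0$, and it decays faster than any power of $\La$. Let
\[
\vp_{j+1}:=\max\big\{\vp_j^{3/2},\,\big(2\Delta(\La_j)\big)^{1/(8k)}\big\}.
\]
Then \eqref{eq:H1} holds for $j+1$, and $\vp_{j+1}\le\La_{j+1}^{-2d}$ if $\La_0$ is large. This closes the induction.

\smallskip\noindent\emph{Step 5: convergence.}
Write $\vp_j=\La_j^{-A_j}$. Then $A_j\ge2d$ and $A_{j+1}=\min\{\frac65A_j,A_j'\}$, where $A_j'\to\infty$. Hence $A_j\to\infty$, and by \eqref{eq:H2} the sequence $v_j$ converges in every $C^m$ to an even smooth function $v$. By \eqref{eq:v}, $|v-v_0|_d<\delta$. By \eqref{eq:H1} and \eqref{eq:loss}, $T_pe^{pv}=0$ on $D(1/\La_0)$ for all $p\in P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:n}]
(i) Any norm can be approximated uniformly on $\Sp$ by polyhedral norms, and hence by norms $N_1$ with
\[
N_1(x)^2=\Big(\sum_r(x\cdot\ell_r)^{2m}\Big)^{1/m}+\vp|x|^2,
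\]
where $m$ is a natural number, $\vp>0$, and the finitely many vectors $\ell_r$ span $\R^n$. Off the origin, $N_1$ is real-analytic and $N_1^2$ has a positive definite Hessian. Lemmas~\ref{lem:flat} and~\ref{lem:iter} provide an even smooth $v$, as close to $\log N_1$ in $C^2(\Sp)$ as we like, such that all $T_pe^{pv}$ with $p\in P$ vanish near $e_n$.

Let $N(x):=|x|e^{v(x/|x|)}$. The Hessian of $N^2$ is still positive definite. So $N$ is a norm, and its unit sphere has positive Gauss curvature. The gaps $G_p$, $p\in P$, contain a common neighborhood of $e_n$, and Lemma~\ref{lem:gap} gives the required $X$ and $Y$.

(ii) By (i), it remains to consider a bounded infinite $P$. Suppose that it is not determining, and take $\vpi$ from Lemma~\ref{lem:gap}. For fixed $a$, the function $p\mapsto\int N(x)^p\vpi(a-x)\,\dd x$ is holomorphic for $\Re p>-n$. It vanishes on $P$, which has a limit point in $[0,\infty)$, and so it vanishes on the imaginary axis. Thus the image of the measure $\vpi(a-x)\,\dd x$ under $\log N$ is $0$. In particular $\vpi*1_{\{N\le1\}}=0$. The transform of $1_{\{N\le1\}}$ is a nonzero real-analytic function, so $\vpi=0$, a contradiction.
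\end{proof}

The uniqueness problem \eqref{eq:def} has mostly been studied for one exponent and a given space. After Plotkin \cite{plotkin} and Rudin \cite{rudin} had settled the scalar case, Gorin and Koldobsky \cite{gorin-kold} and Linde \cite{linde} found the exceptional exponents of a number of classical spaces. For an infinite-dimensional $L_r$, for instance, they are the integer multiples of $r$. A survey is given in \cite{kold-konig}.

The criterion of Lemma~\ref{lem:gap}, the use of analyticity in $p$, and the treatment of a single exponent in Corollary~\ref{cor:2} belong to that circle of ideas, and no novelty is claimed for them. Likewise, \eqref{eq:dec} is a version of the generalized L\'evy representation; see \cite{kold-book}. Theorem~\ref{th:n}(i) and Theorem~\ref{th:2} appear to be new. With several exponents the problem is nonlinear, since the functions that must share a gap are powers of one another. In the plane this gives the unique continuation property \eqref{eq:claim}. In higher dimensions the nonlinearity is what makes the construction possible. Correcting an error through the averages of ever faster oscillations is an idea of Nash \cite{nash54}, as is the use of smoothing to offset a loss of derivatives \cite{nash56}.

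\begin{remark}\label{rem:}
In Theorem~\ref{th:n}(i), ``$C^\infty$'' cannot be replaced by ``real-analytic'' if $P$ contains an exponent $p$ that is not even. Indeed, a function on $\Sp$ is real-analytic exactly when its spherical harmonic components decay exponentially. So, by \eqref{eq:mult}, for a real-analytic norm the function $T_p(N^p)$ is real-analytic and nonzero, whence $G_p=\emptyset$. Note also that the norm in Theorem~\ref{th:n}(i) depends on $P$. We do not have a description of the unbounded sets that are determining for all norms on $\R^n$ with $n\ge3$.
\end{remark}

\section{Applications}

We begin with the moments of integer orders, which are the ones represented in \cite{pinelis}. All the moments mentioned in the next statement are assumed finite.

\begin{corollary}\label{cor:int}
\leavevmode
\begin{enumerate}
\item[(i)] For any norm on $\R^2$, the functions $a\mapsto\E\|X-a\|$ and $a\mapsto\Var\|X-a\|$ together determine the distribution of $X$. The first function alone does so for all $X$ if and only if the norm is strictly convex.
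\item[(ii)] For any $n\ge3$ and any natural $k$, there is a smooth strictly convex norm on $\R^n$, arbitrarily close to the Euclidean one, for which $\{1,\dots,k\}$ is not determining.
\item[(iii)] The set of all natural numbers is determining for every norm on $\R^n$.
\end{enumerate}
\end{corollary}

Part (i) follows from Theorem~\ref{th:2} and the description of $G_1$ in its proof: $G_1\ne\emptyset$ exactly when the norm is linear on a nonempty open cone. Part (ii) is a case of Theorem~\ref{th:n}.

For (iii), suppose that the gaps $G_1,G_2,\dots$ contain a common nonempty open set. Take $\widehat\vpi$ in Lemma~\ref{lem:gap} from a Gevrey class of order less than $4/3$, so that $|\vpi(x)|\le C\exp(-|x|^{3/4})$. Fix $a$, and symmetrize the image of the measure $\vpi(a-x)\,\dd x$ under $\sqrt N$. The resulting signed measure on $\R$ has finite exponential moments, and all its power moments vanish. Hence it is $0$. Again $\vpi*1_{\{N\le1\}}=0$, which is impossible.

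\begin{center}
***
\end{center}

The theorem of Plotkin and Rudin arose in the study of isometries between subspaces of $L_p$. Let $W$ be a linear space of random vectors in $V$ that contains the constants, and let $T$ be a linear map of $W$ into the random vectors in $V$ on a possibly different probability space. Call $T$ a unital $P$-isometry if $Ta=a$ for all constants $a\in V$ and $\E\|TX\|^p=\E\|X\|^p<\infty$ for all $X\in W$ and $p\in P$.

\begin{corollary}\label{cor:iso}
If $\dim V=2$ and the distinct exponents $p$ and $q$ are not integers of the same parity, then every unital $\{p,q\}$-isometry preserves the distribution of each $X\in W$. If $n\ge3$ and $P$ is finite, then for a dense set of norms on $\R^n$ there exist a unital $P$-isometry $T$ and an $X\in W$ such that the laws of $X$ and $TX$ are mutually singular.
\end{corollary}

For the first assertion, note that $T(X-a)=TX-a$ and apply Theorem~\ref{th:2}. For the second, take $X$ and $Y$ from Theorem~\ref{th:n}(i) and let $T(a+cX):=a+cY$ for $a\in V$ and $c\in\R$. This map is well defined because $X$ is not constant, and it is a $P$-isometry by \eqref{eq:def} and homogeneity.

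\begin{center}
***
\end{center}

Every normed plane is isometric to a subspace of $L_1$; see \cite{lindenstr} or \eqref{eq:pin}. One might suspect that this fact is the reason for Theorem~\ref{th:2}. However, the two-exponent theorem does not extend to subspaces of $L_1$ of higher dimension.

\begin{corollary}\label{cor:L1}
If $n\ge3$ and $P$ is a finite subset of $(1,\infty)$, then $P$ is not determining for some $n$-dimensional subspace of $L_1$.
\end{corollary}

Indeed, a smooth norm $N$ with $T_1N\le0$ on $\Sp$ has an additive decomposition $N(x)=\int_{\Sp}|x\cdot\theta|\,\mu(\theta)\,\dd\theta$, where $\mu$ is a positive multiple of $-T_1N$; see \cite[Chapter~6]{kold-book}. Carry out the construction for Theorem~\ref{th:n}(i) with $N_1(x)=|x|$. By \eqref{eq:mult}, $T_1N_1$ is a negative constant, and so $T_1N_*<0$ for small $\kappa$.

Define $\Phi_1$ by the same formula as $\Phi_p$, so that \eqref{eq:N0} holds for $p=1$ as well. We have $\widehat{\Phi_1}=O(\tau^{n-1+p_0})$ on $\Sp$. By homogeneity, uniformly in $\xi=(\eta,\xi_n)\in\Sp$,
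\[
|T_1N_0(\xi)-T_1N_*(\xi)|=\tau\big|\widehat{\Phi_1}(\eta,\tau\xi_n)\big|\le C\tau\cdot\tau^{-n-1}\cdot\tau^{n-1+p_0}=C\tau^{p_0-1}.
\]
Since $p_0>1$, it follows that $T_1N_0<0$ for small $\tau$. By \eqref{eq:loss}, this inequality survives a sufficiently small correction from Lemma~\ref{lem:iter}, which proves the corollary.

\end{document}
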